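# Calibrating small noise against a homogeneous Cantor law: frontiers, cusps and multifractal poles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which singularities calibrate a small additive noise when the known latent law is singular at every point of its support? We answer this for Cantor laws with independent, identically distributed digits, one contraction ratio and positive gaps. The noise has unknown shift, scale and interior, and a known exterior of order $y^{-q}$ at depth $y$, with $0\le q<1$. Each noise endpoint has minimax rate $((\log N)^\sigma/N)^{1/\kappa}$, uniformly in the nominal noise size. We determine $\kappa$ and $\sigma\in\{-1,0,\frac12,1,\frac32\}$ in all eight phases. The cusp exponent is governed by the correlation dimension. For unequal digit weights there is an open interval of powers $q$ on which $\kappa=1-F(q)$ and $\sigma=3/2$, where $F$ is the multifractal spectrum. The half-integer logarithms come from the survival probability of a branching process in random environment. In every phase we also decide whether the local experiment is of Poisson or Gaussian type.

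**Contents**

1. Introduction
2. Sharp calibration with a Cantor latent law
3. Peaks against their background
4. Hellinger costs of a moving edge
5. Minimax rates and local experiments

## 1 Introduction

Schubr [1] calibrates small noise against a latent density that is smooth except at its two endpoints. The nonregular information then comes from isolated points: a frontier, a cusp, or a logarithmic pole when the latent and noise powers happen to cancel. We ask what replaces this list when a continuum of latent powers compete, as they do in a biased Cantor law. There the cancellation need not be arranged in advance. Over a whole interval of noise powers, the rate is set by those latent points whose power cancels that of the noise.

Section 2 states the phase diagram for homogeneous Cantor laws with gaps and a known noise exterior. Section 3 evaluates an information sum over the Cantor cells, and Section 4 compares that sum with the Hellinger distance. Section 5 deduces the rates and the local experiments.

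## 2 Sharp calibration with a Cantor latent law

The rate at a noise endpoint depends on the noise power there, the latent dimension at the same end, and the latent moment spectrum between orders one and two. The gaps make the effective sample size equal to $N$, however small the noise is.

### 2.1 Model and results

Fix $0<\rho<1$, positive probabilities $m_0,\dots,m_J$ with $J\ge1$, and points $0=x_0<\dots<x_J=1-\rho$ such that
$$g=\min_{1\le i\le J}(x_i-x_{i-1}-\rho)>0 .$$
The known latent law $\mu$ is that of $X=\sum_{k\ge1}\rho^{k-1}x_{\xi_k}$, where the digits $\xi_k$ are independent with law $(m_i)$. The sample consists of $N$ independent draws of
$$Y=X+b(c+aZ),$$
with $Z$ independent of $X$. The size $b\in(0,1]$ is known and may depend on $N$. The unknown $a>0$ and $c$ lie in fixed compact intervals with nonempty interiors.

Let $f_0$ be a known density on $(-1,1)$, smooth and positive there. At inward depth $y$ from the endpoint $e\in\{-,+\}$ it equals $K_e(y)y^{-q_e}$, where $0\le q_e<1$ and $K_e$ is smooth and positive up to zero. The density $f$ of $Z$ agrees with $f_0$ outside $[-s_*,s_*]$, for a fixed $s_*\in(0,1)$. It may range over any class of such densities that contains $f_0$. The noise endpoints are $T_\pm=c\pm a$.

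Define
$$\tau(t)=\frac{\log\sum_i m_i^t}{\log\rho},\qquad \alpha_1=\tau'(1),\qquad \alpha_2=\tau'(2),\qquad D=\tau(2),\qquad F(\alpha)=\inf_{t\in\mathbb R}\{t\alpha-\tau(t)\}.$$
Thus $\alpha_1$ is the entropy dimension, $D$ is the correlation dimension, and $F$ is the multifractal spectrum of $\mu$ [8]. The local dimensions at the two latent endpoints are $p_-=\log m_0/\log\rho$ and $p_+=\log m_J/\log\rho$. We have
$$D-p_e<\alpha_2\le D\le\alpha_1<1. \tag{1}$$
For the first inequality, $\sum m_i^2>\max m_i^2$, while $p_e$ and $\alpha_2$ are both at least $\log(\max m_i)/\log\rho$. The middle two follow from concavity of $\tau$, and they are equalities exactly when the weights are equal. The last follows from $(J+1)\rho<1$.

For the endpoint $e$, put $(p,q)=(p_e,q_e)$ and read $(\kappa_e,\sigma_e)$ from the following table. By (1), exactly one row applies.

| Phase | Condition | $\kappa$ | $\sigma$ | Type |
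|---|---|---|---|---|
| 1, power poles | $q>\alpha_1$ | $1-q$ | $0$ | Poisson |
| 2, upper transition | $q=\alpha_1>\alpha_2$ | $1-q$ | $1/2$ | Poisson |
| 3, multifractal poles | $\alpha_2<q<\alpha_1$ | $1-F(q)$ | $3/2$ | Poisson |
| 4, lower transition | $q=\alpha_2<\alpha_1$ | $1+D-2q$ | $1/2$ | Gaussian |
| 5, logarithmic poles | $q=\alpha_2=\alpha_1$ | $1-q$ | $1$ | Gaussian |
| 6, cusps | $D-p<q<\alpha_2$ | $1+D-2q$ | $0$ | Gaussian |
| 7, crossover | $q=D-p$ | $1+p-q$ | $-1$ | Gaussian |
| 8, frontier | $q<D-p$ | $1+p-q$ | $0$ | Poisson |

Section 3.3 shows that all rows obey the single formula
$$\kappa=\min\Big\{1+p-q,\ \max_{1\le t\le2}\,[1+\tau(t)-tq]\Big\}. \tag{2}$$
In particular $0<1-q\le\kappa\le1+D<2$.

**Theorem 2.1.** *In this model, as $N\to\infty$ and uniformly in $0<b\le1$, the minimax expected absolute error and root mean squared error for $T_e$ are both of order*
$$d_{N,e}=\Big(\frac{(\log N)^{\sigma_e}}{N}\Big)^{1/\kappa_e}.$$
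*For $a$ and for $c$ they are of order $\max(d_{N,-},d_{N,+})$.*

For the local experiment take $f=f_0$, an interior pair $(a_0,c_0)$, and any sequence $b_N\in(0,1]$. Keep $T_{-e}$ fixed and displace $T_e$ by $zd_{N,e}$, where $z$ ranges over a finite set containing zero. Call a sequence of sets $E_N\subset\mathbb R$ *rare* if the expected number of observations in $E_N$ stays bounded under every $z$.

**Theorem 2.2.** *These local experiments have the type shown in the table, in the following sense.*

1. *In a Poisson phase, for each $\varepsilon>0$ there are rare sets $E_N$ such that the experiment is eventually within Le Cam distance $\varepsilon$ of the Poisson process on $E_N$ with the same intensity as the sample.*
2. *In a Gaussian phase, the observations in rare sets are asymptotically uninformative. Every subsequence has a further subsequence converging in Le Cam distance to a Gaussian shift. Its log likelihood is $\mathcal G(z)-\frac12\operatorname{Var}\mathcal G(z)$, where $\mathcal G$ is centered Gaussian, $\mathcal G(0)=0$, and $\operatorname{Var}(\mathcal G(z)-\mathcal G(z'))\asymp|z-z'|^{\kappa_e}$.*

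For example, the usual middle-third Cantor law with a uniform noise exterior is in phase 7, and the rate is $(N\log N)^{-\log3/\log6}$. With weights $(1/3,2/3)$ on the same set, the left noise endpoint is in the cusp phase and the right one is in the frontier phase. For these weights $\alpha_2\approx0.495$ and $\alpha_1\approx0.579$. An arcsine exterior, which has $q=1/2$, therefore puts both endpoints in phase 3.

The closest work is [1], from which we take the known-exterior model, the extreme-value pilot and the censoring argument. Its frontier exponent $1+p-q$ reappears in phase 8. Its cusp exponent for a uniform exterior and latent power $r<1/2$ is $1+2r$. That latent density has correlation dimension $2r$, in agreement with phase 6. Phase 5 is the counterpart of its logarithmic pole. Phases 2–4 have no counterpart there. The crossover also differs: [1] obtains a product of Poisson and Gaussian observations, whereas phase 7 gains a logarithm and is purely Gaussian.

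Prakasa Rao [2], Ibragimov and Khas'minskii [3] and Smith [4] treat densities with finitely many singular points. Wang and Gao [5] give a multiscale formula for the Hellinger modulus of symmetric log-concave densities. Compton and Valiant [6] show that the two-point rate is nearly attainable for known unimodal densities but not in general. Neither shape constraint holds here. Labouriau [7] studies the Cantor location family without noise, which is undominated.

The random walk orders in Section 3 are known from branching processes in random environment; see Kozlov [9], Guivarc'h and Liu [10], and Geiger, Kersting and Vatutin [11]. The contribution here is the two-sided reduction of the calibration problem to that walk, together with the frontier term, and the statistical conclusions drawn from it. We do not treat unequal contraction ratios or cells that touch. We also do not identify the limiting intensities and covariances.

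### 2.2 Removing the nominal scale

For a word $w=w_1\cdots w_n$ write $w|k=w_1\cdots w_k$, and set
$$m_w=\prod_k m_{w_k},\qquad x_w=\sum_k\rho^{k-1}x_{w_k},\qquad I_w=[x_w,x_w+\rho^n].$$
Distinct cells $I_w$ of level $n\ge1$ are at least $g\rho^{n-1}$ apart.

Let $C_*$ bound $|c|+a$. Take the largest $n\ge0$ with $2C_*b<g\rho^{n-1}$, or $n=0$ if there is none. Then $Y$ reveals the word $w$ formed by the first $n$ digits, and
$$V=\rho^{-n}(Y-x_w)=X'+\lambda(c+aZ),\qquad \lambda=b\rho^{-n},$$
where $X'$ has law $\mu$. The word $w$ is independent of $V$, and its law is free of the parameters. Observing $Y$ is therefore equivalent to observing $V$. The known factor $\lambda$ lies in a fixed compact subset of $(0,\infty)$.

Reflection preserves the form of the model, so we treat only the left endpoint and drop the subscript $e$. Thus $m_0=\rho^p$ and
$$V=X'+T+\ell(Z+1),\qquad T=\lambda T_-,\qquad \ell=\lambda a\in[\ell_0,\ell_1], \tag{3}$$
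with fixed $0<\ell_0<\ell_1$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $N$, $b$ or the unknown parameters.

Put $\Psi(d)=d^\kappa(\log(e/d))^{-\sigma}$ for $0<d\le1$, and $\Psi(0)=0$. Directly from this definition,
$$N\Psi(zd_N)\to\kappa^\sigma z^\kappa\quad(z>0),\qquad \Psi(xd)\gtrsim x^{\kappa/2}\Psi(d)\quad(1\le x\le1/d). \tag{4}$$

## 3 Peaks against their background

Each latent cell adds a peak to the observation density. The peak stands on a background produced by the cells to its left. Along a random cell, the logarithm of the peak height is a random walk and the background is an exponential sum of that walk.

### 3.1 The information sum

For $|w|=n$ define the peak height, the background and their total by
$$h_w=m_w\rho^{-nq},\qquad L_w=\sum_{0\le k<n:\ w_{k+1}\ne0}h_{w|k},\qquad B_w=h_w+L_w .$$
For $t>0$ let
$$G_n(t)=\sum_{|w|=n}m_w\,(h_w/B_w)^t .$$

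**Theorem 3.1.** *In every phase, $\rho^{n(1-q)}G_n(1)\asymp\Psi(\rho^n)$. For each fixed $t$ sufficiently close to one,*
$$G_n(t)\lesssim\begin{cases}G_n(1),&\text{if } t<1\text{ and the phase is Poisson},\\ (n+1)^{1-t}G_n(1),&\text{if } t>1\text{ and the phase is Gaussian}.\end{cases}$$

Let $\eta_1,\eta_2,\dots$ be independent digits with law $(m_i)$. Put $A_i=m_i\rho^{-q}$ and
$$S_k=\sum_{j\le k}\log A_{\eta_j},\qquad \underline S_n=\min_{0\le k\le n}S_k,\qquad \Sigma_n=\sum_{k=0}^ne^{-S_k}.$$
Taking $w=\eta_n\cdots\eta_1$ gives
$$G_n(t)=\mathbb E R_n^{-t},\qquad R_n=1+\sum_{j=1}^n\mathbf 1_{\{\eta_j\ne0\}}e^{-S_j}.$$

In phase 5 every $A_i$ equals one, so $R_n-1$ is binomial with parameters $n$ and $1-m_0$. Since $R_n\le n+1$, and $R_n\gtrsim n+1$ outside an exponentially small event, $G_n(t)\asymp(n+1)^{-t}$. This proves Theorem 3.1 in phase 5, which we now set aside.

Write $Q_n=\mathbb E\Sigma_n^{-1}$ and $U_n(t)=\mathbb Ee^{t\underline S_n}$. The number $Q_n$ is the probability that a branching process with geometric offspring of random means $A_{\eta_j}$ survives $n$ generations. We claim that
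$$G_n(1)\gtrsim\sum_{j=0}^nm_0^{n-j}Q_j,\qquad G_n(t)\lesssim\sum_{j=0}^nm_0^{n-j}U_j(t). \tag{5}$$
Splitting at the last nonzero digit gives
$$G_n(t)=m_0^n+\sum_{j=1}^nm_0^{n-j}\,\mathbb E[R_j^{-t};\eta_j\ne0].$$
The increments are bounded, so $R_j\le\Sigma_j\lesssim\Sigma_{j-1}$. As $\Sigma_{j-1}$ is independent of $\eta_j$ and $Q_{j-1}\ge Q_j$, the first bound follows.

For the second it suffices to show $R_j\gtrsim e^{-\underline S_j}$ when $\eta_j\ne0$. Let $k\le j$ be the last time at which $\underline S_j$ is attained. If $k=0$ or $\eta_k\ne0$, then $e^{-S_k}$ is a term of $R_j$. Otherwise $1\le k<j$, and $S_k\le S_{k-1}$ forces $A_0\le1$. Since $S_{k+1}>S_k$, we have $\eta_{k+1}\ne0$. Then $R_j$ contains the term $e^{-S_{k+1}}\gtrsim e^{-S_k}$. This proves (5).

### 3.2 Estimates for a centered walk

In this subsection $S$ is any walk with independent, identically distributed, bounded increments of mean zero and positive variance. It may be a lattice walk. We use the following published bounds, valid for $x,y,n\ge0$ [12, (A.2), (A.3) and Lemma A.1]:
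$$\begin{gathered}\Pr(\underline S_n\ge0)\gtrsim\frac1{(n+1)^{1/2}},\qquad \Pr(\underline S_n\ge-x)\lesssim\frac{1+x}{(n+1)^{1/2}},\\ \Pr(\underline S_n\ge-x,\ S_n\le y-x)\lesssim\frac{(1+x)(1+y)^2}{(n+1)^{3/2}}.\end{gathered} \tag{6}$$
Summing over unit intervals for $-\underline S_n$ and $S_n-\underline S_n$ gives, for fixed $u,v>0$,
$$\mathbb Ee^{u\underline S_n}\lesssim(n+1)^{-1/2},\qquad \mathbb Ee^{u\underline S_n-v(S_n-\underline S_n)}\lesssim(n+1)^{-3/2}. \tag{7}$$
For a large fixed $K_0$ there are corresponding lower bounds,
$$\mathbb E\Sigma_n^{-1}\gtrsim(n+1)^{-1/2},\qquad \mathbb E[\Sigma_n^{-1};0\le S_n\le K_0]\gtrsim(n+1)^{-3/2}. \tag{8}$$

To prove them, let $\Omega=\{\underline S_n\ge0\}$ and $\beta=1/2$ in the first case. Let $\Omega=\{\underline S_n\ge0,\ S_n\le K_0\}$ and $\beta=3/2$ in the second. In both cases $\Pr(\Omega)\gtrsim(n+1)^{-\beta}$. The first case is part of (6). For the second, a path with $S_n\ge0$ stays nonnegative once its increments are cyclically shifted to start at a minimum. Hence $\Pr(\Omega)\ge n^{-1}\Pr(0\le S_n\le K_0)$ for $n\ge1$. The last probability is $\gtrsim n^{-1/2}$ for large $K_0$, by the Berry–Esseen theorem.

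Now apply the Markov property at time $k$, split according to $S_k\in[j,j+1)$, and use (6) on both parts of the path. This gives
$$\mathbb E[\Sigma_n;\Omega]\lesssim\sum_{k=0}^n\sum_{j\ge0}\frac{e^{-j}(1+j)^5}{(k+1)^{3/2}(n-k+1)^{\beta}}\lesssim(n+1)^{-\beta}.$$
By Cauchy–Schwarz, $\mathbb E[\Sigma_n^{-1};\Omega]\ge\Pr(\Omega)^2/\mathbb E[\Sigma_n;\Omega]$, which proves (8).

### 3.3 Evaluation in each phase

Return to the walk of Section 3.1 and set
$$\Lambda(t)=\sum_im_iA_i^t=\rho^{\tau(1+t)-qt}.$$
This function is convex. The derivatives $\Lambda'(0)$ and $\Lambda'(1)$ have the signs of $q-\alpha_1$ and $q-\alpha_2$. Let $\theta$ minimize $\Lambda$ on $[0,1]$, and put $\gamma=\Lambda(\theta)$. Write $\widetilde{\mathbb E}$ for expectation with digit weights $m_iA_i^\theta/\gamma$. Then
$$Q_n=\gamma^n\,\widetilde{\mathbb E}\big[e^{-\theta S_n}\Sigma_n^{-1}\big],\qquad U_n(t)=\gamma^n\,\widetilde{\mathbb E}\,e^{(t-\theta)\underline S_n-\theta(S_n-\underline S_n)}. \tag{9}$$
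When $\theta=t=1$, the two tilted expectations are exactly $Q_n$ and $U_n(1)$ for the reversed walk $k\mapsto S_{n-k}-S_n$ under the tilted law.

*Phase 1.* Here $\gamma=1$ and the drift is positive. Thus $\Sigma_\infty<\infty$ almost surely, so $Q_n\gtrsim1$. Also $U_n(t)\le1$.

*Phase 2.* Here $\gamma=1$ and the walk is centered. By (7) and (8), $Q_n\gtrsim(n+1)^{-1/2}\gtrsim U_n(t)$ for each $t>0$.

*Phase 3.* Here $0<\theta<1$ and the tilted walk is centered. By (7)–(9), $Q_n\gtrsim\gamma^n(n+1)^{-3/2}\gtrsim U_n(t)$ for each $t>\theta$.

*Phase 4.* Here $\theta=1$ and the tilted walk is centered. Reversal gives $Q_n\gtrsim\gamma^n(n+1)^{-1/2}\gtrsim U_n(1)$. For $t>1$, (7) and (9) give $U_n(t)\lesssim\gamma^n(n+1)^{-3/2}$.

In phases 2–4 the weights are unequal, so the variances used above are positive. In phases 1–4 we have $\Lambda'(1)\ge0$, so a heaviest digit $i$ has $A_i\ge1$. Therefore $\gamma>m_iA_i^\theta\ge m_0$. After the preceding bounds are inserted, each sum in (5) has the order of its last term. Hence $G_n(1)\asymp\gamma^n(n+1)^{-\sigma}$, and the assertions for $t\ne1$ follow too.

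*Phases 6–8.* Here $\theta=1$, $\Lambda'(1)<0$ and $\gamma=\rho^{D-q}$. The reversed tilted walk has positive drift, so $Q_n\gtrsim\gamma^n$. Also $U_n(t)\le\mathbb Ee^{tS_n}=\Lambda(t)^n$. The three phases are $m_0<\gamma$, $m_0=\gamma$ and $m_0>\gamma$. By (5), $G_n(1)$ has order
$$\gamma^n,\qquad (n+1)\gamma^n,\qquad m_0^n,$$
respectively. For $t$ slightly above one, $\Lambda(t)<\gamma$. So $G_n(t)/G_n(1)$ is exponentially small in phase 6 and $O(1/(n+1))$ in phase 7. In phase 8, $\Lambda(t)<m_0$ for $t$ near one, which gives $G_n(t)\lesssim m_0^n$.

Finally,
$$\rho^{1-q}m_0=\rho^{1+p-q},\qquad \rho^{1-q}\gamma=\rho^{\max_{1\le t\le2}[1+\tau(t)-tq]}.$$
In phase 3 the maximum is interior, so by concavity it equals $1-F(q)$. In phase 5 the bracket is constantly $1-q$. This verifies (2) and completes Theorem 3.1.

The lower bound in phase 3 uses only cells with $h_w\asymp1$, that is, $\mu(I_w)\asymp|I_w|^q$. These are the cells on which the latent and noise powers cancel.

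## 4 Hellinger costs of a moving edge

The information sum at level $n$ has the order of the Hellinger cost of a translation by $\rho^n$. A fixed fraction of this cost lies in any neighborhood of the frontier, which the unknown noise interior cannot reach.

### 4.1 Statement

For nonnegative integrable functions and $s>1$, let
$$H_s(u,v)=\|u^{1/s}-v^{1/s}\|_s,$$
so that $H=H_2$ is the Hellinger distance. The function $|u^{1/s}-v^{1/s}|^s$ is homogeneous of degree one. It is subadditive in the pair $(u,v)$, by the triangle inequality in $\ell^s$. Thus $H_s^s$ is subadditive and does not increase under convolution with a probability law or under censoring.

Call an integrable $\phi\ge0$ an *edge kernel* if it has these properties:

- It vanishes on $(-\infty,0]$.
- It equals $K(y)y^{-q}$ for small $y>0$, with $K$ smooth and positive up to zero.
- For every $s>1$, $\phi^{1/s}$ is $C^1$ on $(0,\infty)$ with derivative in $L^s([1,\infty))$.

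Put $\phi_\ell(y)=\ell^{-1}\phi(y/\ell)$ and $\pi_\ell=\mu*\phi_\ell$.

**Theorem 4.1.** *Let $\phi$ be an edge kernel. Uniformly for $\ell\in[\ell_0,\ell_1]$ and small $d>0$,*
$$H_s^s\big(\pi_\ell,\pi_\ell(\cdot-d)\big)\lesssim\Psi(d)\,(\log(e/d))^{-(s-2)_+}. \tag{10}$$
*This holds for $s=2$ in every phase, for some $s\in(\max(1,\kappa),2)$ in a Poisson phase, and for some $s>2$ in a Gaussian phase. For each fixed $\delta>0$ and all sufficiently small $d$,*
$$\int_{-\infty}^{\delta}\Big(\sqrt{\pi_\ell(y+d)}-\sqrt{\pi_\ell(y)}\Big)^2dy\gtrsim\Psi(d). \tag{11}$$

### 4.2 Summing the scales

Split $\mu$ into the cells of a fixed level $n_0$. By subadditivity and self-similarity, it is enough to prove (10) with $(\ell,d)$ replaced by $(\rho^{-n_0}\ell,\rho^{-n_0}d)$. Taking $n_0$ large, we may assume that $\phi_\ell(y)\asymp y^{-q}$ and $|\phi_\ell'(y)|\lesssim y^{-q-1}$ on $(0,2]$.

Choose $\zeta\ge0$ supported on $[g\rho^2,g]$, with all positive powers smooth and $\sum_{k\in\mathbb Z}\zeta(\rho^{-k}y)=1$ for $y>0$. One may divide the usual exponential bump on that interval by the sum of its dilates. Set
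$$\varphi_k=\phi_\ell\,\zeta(\rho^{-k}\cdot)\quad(k\ge1),\qquad \varphi_0=\phi_\ell-\sum_{k\ge1}\varphi_k,\qquad u_k=\mu*\varphi_k,\qquad \Pi_k=u_0+\dots+u_k .$$
Then $\Pi_k$ increases to $\pi_\ell$.

Let $k\ge1$. The function $u_k$ is supported on the disjoint intervals $I_w^+=[x_w,x_w+(1+g)\rho^k]$, $|w|=k$. On $I_w^+$ only the mass in $I_w$ contributes to it. We have $\varphi_k\lesssim\rho^{-kq}$ and $|(\varphi_k^{1/s})'|^s\lesssim\rho^{-ks-kq}$. Hölder's inequality, applied to $\varphi_k'=s\varphi_k^{1-1/s}(\varphi_k^{1/s})'$, therefore gives on $I_w^+$
$$u_k\lesssim h_w,\qquad |u_k'|^s\lesssim\rho^{-ks}h_wu_k^{s-1}.$$

Suppose $j<k$ and $w_{j+1}\ne0$. The cell $I_{(w|j)0}$ has mass $m_0m_{w|j}$. Its points lie to the left of every point of $I_w^+$, at distances between $g\rho^j$ and $2\rho^j$. At those distances $\varphi_0+\dots+\varphi_{k-1}=\phi_\ell$. These cells are disjoint for distinct $j$, so on $I_w^+$
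$$\Pi_{k-1}\gtrsim L_w,\qquad\text{and hence}\qquad u_k/\Pi_k\lesssim h_w/B_w .$$

Put $\Gamma_k=\rho^{k(1-q)}G_k(s-1)$. Use the elementary bound $\Pi_k^{1/s}-\Pi_{k-1}^{1/s}\le u_k\Pi_k^{1/s-1}$ and integrate over the intervals $I_w^+$. The result is
$$\|\Pi_k^{1/s}-\Pi_{k-1}^{1/s}\|_s\lesssim\Gamma_k^{1/s},\qquad \|u_k'\,\Pi_k^{1/s-1}\|_s\lesssim\rho^{-k}\Gamma_k^{1/s},$$
where the integrands are zero wherever $\Pi_k=0$. The second bound also holds for $k=0$, because the same Hölder inequality bounds its left side by $s\|(\varphi_0^{1/s})'\|_s$.

Choose $n$ with $\rho^{n+1}<d\le\rho^n$. Since $\Pi_n\ge\Pi_k$ for $k\le n$, we have $|(\Pi_n^{1/s})'|\le\sum_{k\le n}|u_k'|\Pi_k^{1/s-1}$. To justify the chain rule at zeros, add a positive constant to $\Pi_n$ and let it decrease to zero. Consequently
$$H_s\big(\pi_\ell,\pi_\ell(\cdot-d)\big)\le2\|\pi_\ell^{1/s}-\Pi_n^{1/s}\|_s+d\,\|(\Pi_n^{1/s})'\|_s\lesssim\sum_{k\ge0}\min(1,d\rho^{-k})\,\Gamma_k^{1/s}.$$
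Take $s=2$, or take $s$ close to two on the side prescribed by the phase. Theorem 3.1 gives $\Gamma_k\lesssim\rho^{k\kappa}(k+1)^{-\sigma-(s-2)_+}$. Because $0<\kappa<s$, the resulting series has the order of its term $k=n$. This proves (10).

### 4.3 The cost near the frontier

Decrease $\delta$ so that $\phi_\ell\asymp y^{-q}$ on $(0,2\delta]$. On that interval we may also require $-\phi_\ell'\gtrsim y^{-q-1}$ if $q>0$, and $|\phi_\ell'|\lesssim1$ if $q=0$. Fix $n_1$ with $\rho^{n_1}\le\delta$. For small $d$ choose $n\ge n_1$ with
$$g\rho^{n+1}<4d\le g\rho^n .$$
Consider the words $w=0^{n_1}v$ of length $n$. Their cells lie in $[0,\delta]$.

*The case $q>0$.* Let $E_w=x_w+\rho^n[\rho+g/4,\rho+g/2]$. For $y\in E_w$, the segment $[y,y+d]$ lies in the gap between $I_{w0}$ and $I_{w1}$. The mass to its left lies in $I_{w0}$, at distances comparable to $\rho^n$, and in the cells $I_{(w|j)i}$ with $j<n$ and $i<w_{j+1}$, at distances comparable to $\rho^j$. Thus $\pi_\ell\lesssim B_w$ on the segment. Every contribution to $\pi_\ell'$ there is negative, and $I_{w0}$ alone gives $-\pi_\ell'\gtrsim h_w\rho^{-n}$. Hence $\pi_\ell(y)-\pi_\ell(y+d)\gtrsim h_w$.

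*The case $q=0$.* Let $E_w=[x_w-d/2,x_w)$. For $y\in E_w$, the interval $(y,y+d]$ contains $I_{w0^j}$, where $j$ is fixed with $\rho^j\le g\rho/8$. Also $\mu((-\infty,y+d])\le B_w\lesssim1$. Both densities are therefore $\lesssim B_w$, and
$$\pi_\ell(y+d)-\pi_\ell(y)\ge C^{-1}h_w-CdB_w .$$

In either case the integrand in (11) is at least $C^{-1}h_w^2/B_w-Cd^2$ on $E_w$. The intervals $E_w$ are disjoint subsets of $[-1,\delta]$ with lengths comparable to $\rho^n$. Initial zeros add no background, so $h_w/B_w=h_v/B_v$. The integral is thus at least
$$C^{-1}\rho^{n(1-q)}m_0^{n_1}G_{n-n_1}(1)-Cd^2 .$$
Theorem 3.1 and $\kappa<2$ give (11).

## 5 Minimax rates and local experiments

A fixed frontier window depends only on the endpoint and the scale, and Theorem 4.1 determines its Hellinger geometry. Pairwise tests in that window attain the two-point rate. The lower bounds and local experiments need no perturbation of the noise interior.

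### 5.1 Separating the two noise endpoints

Take a smooth cutoff $0\le\chi\le1$, equal to one on $(-\infty,0]$ and zero on $[1/2,\infty)$, such that all positive powers of $\chi$ and $1-\chi$ are smooth. Put
$$\phi(y)=(\chi f_0)(y-1),\qquad \bar\phi(y)=((1-\chi)f_0)(1-y).$$
Then $\phi$ is an edge kernel. When $f=f_0$, the noise in (3) has density $\phi_\ell(v-T)+\bar\phi_\ell(T+2\ell-v)$.

Both $\phi^{1/s}$ and $y(\phi^{1/s})'$ belong to $L^s$, because $q<1$. The same holds for $\bar\phi$. Differentiation in $\ell$ gives
$$H_s(\phi_\ell,\phi_{\ell'})+H_s(\bar\phi_\ell,\bar\phi_{\ell'})\lesssim|\ell-\ell'|. \tag{12}$$

Let $\nu,\nu'$ be two observation densities with $f=f_0$, the same right endpoint $T+2\ell$, and $|T-T'|=d$. Their distances $H_s$ are the same for $Y$ as for $V$. Since $|\ell-\ell'|=d/2$, subadditivity, (10) and (12) give
$$H_s^s(\nu,\nu')\lesssim\Psi(d)\,(\log(e/d))^{-(s-2)_+} \tag{13}$$
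for the exponents $s$ in Theorem 4.1. The additional $O(d^s)$ is absorbed because $s>\kappa$.

### 5.2 Upper bounds

Near zero,
$$\partial_\ell\phi_\ell(y)=-\ell^{-1}\big(1-q+O(y)\big)\phi_\ell(y).$$
Fix $\delta$ so small that $-\partial_\ell\phi_\ell\gtrsim\phi_\ell$ on $(0,2\delta]$ and $2\delta<\ell_0(1-s_*)$. Let $0<\delta'\le\delta$. For $T\in[-\delta',0]$, let $P_{T,\ell}$ be the law of $V$ when all values above $\delta$ are replaced by one symbol. Its density below $\delta$ is $\pi_\ell(v-T)$, whatever the interior of $f$ may be.

If $\delta'$ is small enough, then on $[-\delta',0]\times[\ell_0,\ell_1]$
$$H(P_{T,\ell},P_{T',\ell'})\asymp\Psi(|T-T'|)^{1/2}+|\ell-\ell'|. \tag{14}$$
Indeed, $P_{T,\ell}$ is obtained by censoring the density $\pi_\ell(\cdot-T)$ together with an atom of constant mass $1-\int\phi$ at $+\infty$. So (10) and (12) give the upper bound.

For the lower bound, write $H$ for the left side of (14) and $d=|T-T'|$. The bounded statistic $(\delta-V)_+$ has mean
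$$M(T,\ell)=\iint(\delta-T-x-y)_+\,\phi_\ell(y)\,dy\,\mu(dx).$$
This is 1-Lipschitz in $T$, and $-\partial_\ell M\gtrsim M\gtrsim1$. The difference of the two means is $O(H)$, so $|\ell-\ell'|\lesssim H+d$. By (11) and the triangle inequality,
$$\Psi(d)^{1/2}\lesssim H(P_{T,\ell},P_{T',\ell})\lesssim H+|\ell-\ell'|\lesssim H+d .$$
The constants do not depend on $\delta'$, and $d=o(\Psi(d)^{1/2})$. For small $\delta'$ the term $d$ is absorbed, which proves (14).

Let $\widetilde T$ be the minimum of the first half of the reduced sample. A draw falls in $[T,T+\delta']$ with probability bounded below. Hence $T-\widetilde T\in[-\delta',0]$ except with exponentially small probability. Condition on a pilot value with this property, subtract $\widetilde T$ from the other $N'=\lfloor N/2\rfloor$ observations, and censor above $\delta$.

We use the testing method of Le Cam and Birgé [13, Chapter 16; 14]. It rests on this fact: two convex sets of laws, dominated by a common measure and at Hellinger distance at least $h$, can be tested from $N'$ draws with both errors at most $e^{-N'h^2/2}$.

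Place a grid on the parameter rectangle, with spacing $d_N$ in $T$ and $N^{-1/2}$ in $\ell$. For each pair of grid points $\omega,\omega'$, apply such a test to the Hellinger balls of radius $H(P_\omega,P_{\omega'})/4$ around their laws. Let $\mathcal D(\omega)$ be the largest Hellinger distance from $\omega$ to a point that defeats it, or zero if none does. Choose $\widehat\omega$ to minimize $\mathcal D$.

By (4) and (14), some grid point $\omega_0$ is within Hellinger distance $C_0N^{-1/2}$ of the true law and within $d_N$ of its endpoint. For $x\ge1$, at most $Cx^{1+4/\kappa}$ grid points lie within Hellinger distance $xN^{-1/2}$ of $\omega_0$. Their endpoints differ from that of $\omega_0$ by at most $Cx^{4/\kappa}d_N$.

If $\widehat\omega\ne\omega_0$, one of them defeats the other. Therefore $H(P_{\widehat\omega},P_{\omega_0})\le\mathcal D(\omega_0)$. For $x\ge\max(1,4C_0)$, a union bound gives
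$$\Pr\{\mathcal D(\omega_0)>xN^{-1/2}\}\lesssim\sum_{j\ge0}(x+j+1)^{1+4/\kappa}e^{-(x+j)^2/24}.$$
All moments of $\sqrt N\,\mathcal D(\omega_0)$ are thus bounded, and the fitted endpoint has conditional squared risk $O(d_N^2)$.

Add back $\widetilde T$, divide by $\lambda$, and clip to the bracket for $T_-$. Failure of the pilot then contributes exponentially small risk. This proves the upper bound for $T_-$, and by reflection for $T_+$. The bounds for $c=(T_++T_-)/2$ and $a=(T_+-T_-)/2$ follow.

### 5.3 Matching lower bounds

Start from an interior pair with $f=f_0$. Move $T_-$ by $\varepsilon d_N$ and keep $T_+$ fixed. By (4) and (13), the squared Hellinger distance between the two $N$-sample laws is eventually at most $C\varepsilon^\kappa$. For small fixed $\varepsilon$, their total variation distance is at most $1/2$.

The two-point inequality gives expected absolute error $\gtrsim d_N$ for $T_-$. It gives the same bound for $a$ and $c$, each of which has moved by $\varepsilon d_N/2$. Repeating this at the other endpoint completes Theorem 2.1.

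### 5.4 Local experiments

Let $\nu_z$ be the density of one observation in the local experiment. Equations (4), (13) and (14) give, for large $N$,
$$NH^2(\nu_z,\nu_{z'})\asymp|z-z'|^\kappa . \tag{15}$$
For the lower bound, translate all the reduced endpoints into $[-\delta',0]$ and censor.

Put $\Delta_{zz'}=|\nu_z-\nu_{z'}|/(\nu_z+\nu_{z'})$, with $0/0=0$. For fixed $s>1$, we have pointwise
$$|\nu_z^{1/s}-\nu_{z'}^{1/s}|^s\asymp(\nu_z+\nu_{z'})\Delta_{zz'}^s .$$
So (13) yields
$$N\int(\nu_z+\nu_{z'})\Delta_{zz'}^s=\begin{cases}O(1)&\text{for some }s<2\text{ in a Poisson phase},\\ o(1)&\text{for some }s>2\text{ in a Gaussian phase}.\end{cases} \tag{16}$$

**Poisson phases.** For $0<\varepsilon<1$ let $E_N=\{\max_z\nu_z>(1+\varepsilon)\min_z\nu_z\}$. At each point of $E_N$, the pair attaining the maximum and the minimum has $\Delta_{zz'}\ge\varepsilon/3$. Summing (16) over pairs gives $N\int_{E_N}\max_z\nu_z\lesssim\varepsilon^{-s}$, so the sets are rare. Off $E_N$ every $\Delta_{zz'}$ is at most $\varepsilon$, and therefore
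$$N\int_{E_N^c}(\sqrt{\nu_z}-\sqrt{\nu_0})^2\lesssim\varepsilon^{2-s}.$$

Discard the observations outside $E_N$ and replace them by draws from $\nu_0$ conditioned on $E_N^c$. Every law gives $E_N^c$ mass tending to one, so conditioning changes the last Hellinger bound by at most a constant factor. The total variation error is thus $O(\varepsilon^{1-s/2})$ under every $z$. The number of retained points is binomial with success probability $O(1/N)$. Replacing it by a Poisson number with the same mean costs $O(1/N)$. Since $\varepsilon$ is arbitrary, part 1 of Theorem 2.2 follows.

**Gaussian phases.** For rare sets $E_N$, Hölder's inequality and (16) give
$$N\int_{E_N}(\nu_z+\nu_0)\Delta_{z0}^2\le\Big(N\int(\nu_z+\nu_0)\Delta_{z0}^s\Big)^{2/s}\Big(N\int_{E_N}(\nu_z+\nu_0)\Big)^{1-2/s}\to0 .$$
The symbol representing $E_N^c$ adds $O(1/N)$ to the product squared Hellinger distance. The observations in $E_N$ are therefore asymptotically uninformative.

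Let $r_z=\sqrt{\nu_z/\nu_0}-1$ where $\nu_0>0$. By (16), for every $\varepsilon>0$,
$$N\int_{\{\nu_0=0\}}\nu_z\to0,\qquad N\,\mathbb E_0[r_z^2;|r_z|>\varepsilon]\to0 .$$
Under the reference law it follows that $\max_i|r_z(Y_i)|=o_{\Pr}(1)$ and $\sum_ir_z(Y_i)^2=NH^2(\nu_z,\nu_0)+o_{\Pr}(1)$. Also $\mathbb E_0r_z=-H^2(\nu_z,\nu_0)/2$. Expanding the logarithm gives
$$\sum_i\log\frac{\nu_z}{\nu_0}(Y_i)=2\sum_i\big(r_z(Y_i)-\mathbb E_0r_z\big)-2NH^2(\nu_z,\nu_0)+o_{\Pr}(1).$$

By (15), every subsequence has a further subsequence on which all the numbers $4NH^2(\nu_z,\nu_{z'})$ converge. Along it, the multivariate Lindeberg theorem makes the centered sums converge to a Gaussian vector $\mathcal G$ with
$$\operatorname{Var}(\mathcal G(z)-\mathcal G(z'))=\lim4NH^2(\nu_z,\nu_{z'})\asymp|z-z'|^\kappa .$$
The limiting likelihood ratios have mean one. For a finite parameter set, convergence in law of the likelihood vector to such a limit implies convergence in Le Cam distance [13]; a short proof is in [1, Section 5.3]. This completes Theorem 2.2.

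### 5.5 Direct location estimation with gamma noise

The same phases occur in ordinary one-parameter location families.

**Theorem 5.1.** *Let $X$ be as in Section 2.1, and let $W$ be an independent gamma variable with rate one and known shape $1-q\in(0,1]$. Take $N$ independent draws of $T+X+W$, with $T$ in a compact interval with nonempty interior. Read $(\kappa,\sigma)$ from the table with $p=p_-$. The minimax expected absolute and root mean squared errors for $T$ are of order $((\log N)^\sigma/N)^{1/\kappa}$. At interior points, the finite local experiments at this rate satisfy the conclusions of Theorem 2.2.*

The gamma density is an edge kernel, and the observation density is $\pi_1(\cdot-T)$. Theorem 4.1 gives (13) and (14) directly, with $\ell=\ell'=1$. Sections 5.2–5.4 then apply with the scale coordinate omitted.
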